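\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem{prop}{\bfseries Proposition}
\newtheorem{theorem}{\bfseries Theorem}

\begin{document}

\title{\LARGE \bf Exact Average Consensus with Transmission Stopping \\ over Anonymous Digraphs with Undetected Packet Drops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ identical deterministic nodes that hold integers of magnitude at most $M$ and communicate over a static, strongly connected digraph. A node can address each of its outgoing links separately. It has no identifier, knows no global parameter, cannot tell its in-neighbors apart, and is not told whether its packets arrive. An adversary may drop any packets, provided that a link which is used infinitely often delivers infinitely often. We give a mass summation algorithm under which every node obtains the exact average in finite time and all transmissions cease. Packets and node memories have $O(\log (nM))$ bits, regardless of the number of drops. If the links have no delays and $f$ packets are dropped, the network is silent after $f+O(n^5)$ steps, and the dependence on $f$ is optimal. Exactness, stopping and the memory bound also hold under arbitrary delays. If the links can duplicate packets as well, one additional unbounded counter suffices, and no deterministic algorithm with bounded memory exists.
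\end{abstract}

\section{INTRODUCTION}

In the average consensus problem, the agents of a network must compute the mean of their initial values through local communication. Since links and memories are digital, much attention has been given to algorithms that operate only on integers \cite{KBS,CI}. Rikos and Hadjicostis \cite{RH18} introduced \textit{mass summation} for this purpose. Integer pairs travel through a digraph, are added when they meet, and eventually represent the exact average as a fraction. The nodes need neither identifiers nor global knowledge, and in later versions they also cease to transmit \cite{RH20,RHJ24}. These algorithms rely on conservation of mass, so one lost packet can change the result. The extension to delays and unreliable links is posed as future work in \cite{RH18}.

The known remedies for packet drops give the nodes additional capabilities. The running-sum method \cite{HVD} keeps a separate variable for each in-neighbor, so receivers must recognize senders, and it converges only asymptotically. The quantized algorithm of \cite{HARQ} converges in finite time, but uses error-free feedback channels. Protocols that eventually fall silent over lossy links are studied in \cite{ACT} for processes with identifiers. Exact algorithms for anonymous digraphs \cite{CL,Vig} exchange views of polynomial size and assume that a node knows how many of its messages are delivered, or through which ports.

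Without such capabilities, there is a basic obstacle. A node has to retransmit until it is sure that its packet has arrived. Any confirmation must come back along an unknown cycle, and in an anonymous network it may really concern another node that is in the same state. A node that trusts the confirmation can lose mass, while a node that never trusts it cannot stop.

In this paper we show that no additional capability is needed. We consider static, strongly connected digraphs whose links are \textit{fair}, meaning that a link used infinitely often delivers infinitely often. Our results are the following.
\begin{itemize}
\item Under packet drops without delays, anonymous deterministic nodes with $O(\log(nM))$ bits of memory compute the exact average and stop transmitting. This takes $f+O(n^5)$ steps if $f$ packets are dropped, and $O(n^5)$ expected steps under independent drops with any fixed probability below one (Theorem~\ref{thm_drops}).
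\item The same memory suffices under drops and arbitrary delays. If packets can also be duplicated, one additional unbounded counter suffices (Theorem~\ref{thm_delays}). We claim no time bound in these two cases.
\item For deterministic anonymous algorithms, separate addressing of the outgoing links is necessary, unbounded memory is necessary under duplication, and the cost per drop cannot be improved in the sense of Section~\ref{sec_limits}.
\end{itemize}
To our knowledge, no earlier algorithm achieves exact averaging with transmission stopping in this model. We do not claim that the term $n^5$ is optimal.

Our algorithm allows mass to be lost. It detects the loss afterwards and starts again, and we prove that fewer than $2n$ attempts are ever made. The notions of a leading mass and of partial summation come from \cite{RH18,RH20}. Detecting completion through a conserved quantity is the idea of credit recovery \cite{Mattern}. We also need a polynomial traversal of an unknown digraph. Such a traversal is known for a single token \cite{AG}, but ours must work for any number of indistinguishable tokens. Its analysis uses the distance-label invariant familiar from preflow algorithms \cite{GT} and real-time search \cite{KS}.

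\section{PRELIMINARIES}\label{sec_prelim}

The network is a static, strongly connected digraph $\mathcal{G}_d=(\mathcal{V},\mathcal{E})$ with $n\geq 2$ nodes $v_1,\dots,v_n$, without self-edges or parallel edges. Node $v_j$ has out-degree $\mathcal{D}_j^+$. As in \cite{RH18}, it numbers its outgoing links $0,1,\dots,\mathcal{D}_j^+-1$ in an arbitrary way.

The nodes are \textit{anonymous}. They run the same deterministic program, and initially know only their own value and out-degree. A received packet does not reveal the link on which it arrived. At each time step $k=0,1,2,\dots$, a node handles the arriving packets one at a time, in arbitrary order. It then either remains silent or performs a \textit{transmission}, in which it places at most one packet on each outgoing link. The \textit{memory} of a node is everything that it retains between steps, including any clock.

We consider three link models, in increasing order of generality.
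\begin{enumerate}
\item[L1.] \textit{Drops.} A packet sent at step $k$ arrives at step $k+1$ or never.
\item[L2.] \textit{Drops and delays.} A packet arrives at most once, at an arbitrary later step.
\item[L3.] \textit{Drops, delays and duplication.} A packet arrives any finite number of times, possibly zero, at arbitrary later steps.
\end{enumerate}
Packets are not corrupted, and senders are not informed of their fate. An execution is \textit{admissible} if every link is fair: whenever infinitely many packets are sent on a link, infinitely many of them arrive. Subject to this, the links may be controlled by an adversary that knows the entire state of the network.

\section{PROBLEM FORMULATION}

Node $v_j$ starts with an integer $y_j[0]$, where $|y_j[0]|\leq M$ and $M\geq1$. Neither $n$ nor $M$ is known to the nodes. Let $S=\sum_j y_j[0]$ and $q=S/n$. Each node maintains integer state variables $y_j^s$ and $z_j^s$, and its output is $y_j^s/z_j^s$.

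An algorithm achieves \textit{exact averaging with transmission stopping} if, on every network and in every admissible execution, there is a step $k_0$ such that for all $k\geq k_0$ every output equals $q$ and no node transmits. Our algorithm reaches the same form of agreement as \cite{RH18}:
\begin{equation}\label{eq_goal}
y_j^s[k]=\frac{S}{\alpha},\qquad z_j^s[k]=\frac{n}{\alpha},\qquad v_j\in\mathcal{V},\ k\geq k_0,
\end{equation}
for some positive integer $\alpha$.

\begin{remark}
As in \cite{RHJ24}, a silent node continues to listen and may be woken up. The nodes are not required to know $k_0$.
\end{remark}

\section{CYCLE-TRIGGERED ROUND-ROBIN TRAVERSAL}\label{sec_tour}

Ordinary round-robin forwarding is too slow for our purposes. Consider the path $v_1\to\dots\to v_n$ in which every node other than $v_1$ also has a link to $v_1$, and uses that link first. Each intermediate node passes on only every second arrival, so a packet needs at least $2^{n-2}$ hops to reach $v_n$. We therefore let a node advance in its round-robin order only if no other node on the current cycle has completed fewer rotations. In this section the links are reliable, and a number of \textit{tokens} move in lock step.

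\noindent\textbf{Initialization:} Each node $v_j$ has a counter $c_j=0$. Its \textit{pointer} is the link numbered $c_j \bmod \mathcal{D}_j^+$, and its \textit{level} is $h_j=\lfloor c_j/\mathcal{D}_j^+\rfloor$. The tokens start at arbitrary nodes.

A \textit{tour} with parameter $a$ consists of $a^3$ phases with $3a$ visits each, that is, $L_a=3a^4$ visits per token. After each visit, the token moves along the pointer of the visited node. A phase has three parts.

\noindent\textbf{Step 1. Reaching a cycle:} In its first $a$ visits, a token does nothing.

\noindent\textbf{Step 2. Measuring:} In its next $a$ visits, it computes the smallest level $\mu$ among the visited nodes.

\noindent\textbf{Step 3. Marking:} In its last $a$ visits, it marks each visited node whose level is $\mu$.

\noindent At the end of the phase, each marked node increases its counter by one and clears its mark. Tokens may disappear at any time.

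\begin{prop}\label{prop_tour}
Suppose that $a\geq n$ and that at least one token performs all $L_a$ visits of a tour. Then every node $v_j$ is marked in at least $\mathcal{D}_j^+$ phases.
\end{prop}

\begin{proof}
Pointers and levels are fixed during a phase. After $a\geq n$ moves, a token is on a cycle of pointers, whose length is at most $a$. Hence $\mu$ is the smallest level on this cycle. In particular, the level of a marked node is at most the level of the node to which it points.

Suppose that $v_j$ reaches level $i+1$. Each of its links was then its pointer in a phase in which it was marked at level $i$. Levels never decrease, so every out-neighbor of $v_j$ has level at least $i$. Thus $h_j\leq h_l+1$ holds at all times for every link from $v_j$ to $v_l$.

A token that completes a phase marks at least one node, so at the end of the tour $\sum_j c_j\geq a^3\geq n^3$. If some node still had level $0$, strong connectivity would give $h_j\leq n-1$ for all $j$. Then $c_j<n\mathcal{D}_j^+<n^2$ for all $j$, which is a contradiction.
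\end{proof}

\section{MASS SUMMATION OVER UNRELIABLE LINKS}\label{sec_alg}

The algorithm proceeds in \textit{attempts} $a=1,2,\dots$, and the number $a$ also serves as a guess for $n$. The nodes that start attempt $a$ are its \textit{homes}. Each home creates one token, which carries a mass $(y,z)$ and the value $\mu$. A token performs three tours with parameter $a$.
\begin{enumerate}
\item In the first tour, it collects $(y_j[0],1)$ from every visited node that has not yet contributed to this attempt.
\item In the second tour, it displays its mass. Each node checks that it has sent this mass on all of its links.
\item In the third tour, it comes to rest at the first home that it visits. A home that is left without a token requests a new attempt.
\end{enumerate}

Every node $v_j$ holds a \textit{label} $\lambda_j=(a,z,y,t)$. Labels are compared lexicographically, and $\lambda_j$ only increases. The entry $t$ counts visits, and the entries $z$ and $y$ are zero during the first tour. We call a label \textit{moving} if $t<3L_a$, \textit{final} if $t=3L_a$, and a \textit{retry} label if $t=3L_a+1$. The \textit{key} of a label is $(a,z,y,\lfloor t/L_a\rfloor)$. A node is \textit{passive} if its label is final, and \textit{active} otherwise. Each node also has three flags, called \textit{home}, \textit{added} and \textit{covered}, which are initially cleared. It uses two procedures.

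\noindent\textbf{Raising the label.} Whenever $\lambda_j$ increases to $(a,z,y,t)$, node $v_j$ does the following.
\begin{itemize}
\item It withdraws any token that it was offering.
\item It discards any resting token, unless the only change is from $t=3L_a$ to $t=3L_a+1$.
\item It clears \textit{home} and \textit{added} if $a$ has changed, and clears \textit{covered} if $(a,z,y)$ has changed.
\item It resets its counter and mark if the key has changed.
\item If $z>0$, it sets $(y_j^s,z_j^s)=(y,z)$.
\end{itemize}

\noindent\textbf{Visit $t$ of attempt $a$, by a token of mass $(y,z)$.}
\begin{enumerate}
\item The node raises its label to $(a,0,0,t)$ if $t<L_a$, and to $(a,z,y,t)$ otherwise. If $t=0$, it sets \textit{home}.
\item If $t<L_a$ and \textit{added} is not set, it adds $(y_j[0],1)$ to the mass and sets \textit{added}.
\item If $t=3L_a$, or if $t\geq 2L_a$ and \textit{home} is set, its label becomes $(a,z,y,3L_a)$ and the token \textit{rests} at the node.
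\item Otherwise it performs visit $t\bmod L_a$ of a tour, with visits numbered from $0$. A mark left from an earlier phase is first converted into a counter increment. If $L_a\leq t<2L_a$ and the node has now been marked in $\mathcal{D}_j^+$ phases, it sets \textit{covered}. Finally, it \textit{offers} the token on its pointer.
\end{enumerate}

The complete procedure is Algorithm~\ref{alg}. The rule by which passive nodes transmit is given in Section~\ref{sec_stop}. The packets of one transmission differ only in the token, so one broadcast and one unicast suffice, as in \cite{RHJ24}.

\begin{algorithm}[t]
\caption{Mass Summation over Unreliable Links}\label{alg}
\textbf{Input}\\
Each node $v_j$ has $y_j[0]$ and a numbering of its outgoing links.\\
\textbf{Initialization}\\
Each node sets $(y_j^s,z_j^s)=(y_j[0],1)$ and performs visit $0$ of attempt $1$ with a token of mass $(0,0)$.\\
\textbf{Iteration}\\
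At each step, node $v_j$ executes 1)--3) for each arriving packet, and then executes 4).\\
1) Let $\lambda=(a,z,y,t)$ be the label in the packet. If the packet contains a token and $\lambda\geq\lambda_j$, \textit{accept} the token and perform visit $t+1$ of attempt $a$. Otherwise, if $\lambda>\lambda_j$, raise the label to $\lambda$.\\
2) If the label has just become final, test whether \textit{added} and \textit{covered} are set and, if \textit{home} is set, whether a token rests at $v_j$. If the test fails, raise the label to the retry label with the same first three entries.\\
3) If the label is a retry label of attempt $a$ and a token rests at $v_j$, perform visit $0$ of attempt $a+1$ with a new token of mass $(0,0)$.\\
4) If $v_j$ is active, or if the triggering rule requires it, send $\lambda_j$ on every outgoing link. If a token is being offered, attach it to the packet on the pointer.
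\end{algorithm}

\begin{example}
Consider the ring $v_1\to v_2\to v_3\to v_4\to v_1$ of \cite{RH18}, with values $9,3,9,3$, under L1. Suppose first that nothing is dropped. In attempt $1$, the two tokens of mass $(3,1)$ meet larger labels and are lost. The other two start attempt $2$ from $v_1$ and $v_3$. Each collects $(12,2)$, all tests succeed, and (\ref{eq_goal}) holds with $\alpha=2$.

Now suppose that the first two packets of $v_1$ in attempt $2$ are dropped. The token of $v_3$ then reaches $v_1$, which withdraws its own token, and the mass $(9,1)$ is lost. The surviving token collects the incorrect mass $(15,3)$. However, it cannot rest at both homes, so a test fails. Attempt $3$ has one token and ends with $(24,4)$.
\end{example}

We now analyze Algorithm~\ref{alg}. The results of this section hold in all three link models. Let $\mathcal{H}_a$ be the set of nodes that ever start attempt $a$. We use three observations.

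\textit{(O1) Tokens are never duplicated.} An offer is made on a single link, and accepting it raises the label of the receiver above the label of the offer. Each offer is therefore accepted at most once. The visits of attempt $a$ thus form $|\mathcal{H}_a|$ walks, one for each token. A walk ends when its token rests, or when its last offer is never accepted. Each node adds its value to at most one token of the attempt, and a home adds its value to its own token. Hence, after the first tour, $1\leq z\leq n$ and $|y|\leq nM$.

\textit{(O2) The tours are executed faithfully.} The labels with a given key form an interval. A node therefore handles its visits with that key in increasing order of $t$, with no reset in between. By induction on $t$, these visits are exactly those of a lock-step tour of Section~\ref{sec_tour}, in which a token disappears when it rests or is not accepted.

\textit{(O3) The number of tokens does not increase.} Each node of $\mathcal{H}_{a+1}$ uses up a different resting token of attempt $a$. Hence $|\mathcal{H}_{a+1}|\leq|\mathcal{H}_a|$.

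\begin{prop}\label{prop_attempts}
If $a\geq n$ and $\mathcal{H}_{a+1}\neq\emptyset$, then $|\mathcal{H}_{a+1}|<|\mathcal{H}_a|$. Consequently, every attempt has $a<2n$, and all variables of Algorithm~\ref{alg} fit in $O(\log(nM))$ bits.
\end{prop}

\begin{proof}
Suppose that $|\mathcal{H}_{a+1}|=|\mathcal{H}_a|>0$. Then every token of attempt $a$ comes to rest and is later used to start attempt $a+1$. Among the masses of these tokens after the first tour, let $(y,z)$ be the one with the largest $(z,y)$. By (O2) and Proposition~\ref{prop_tour}, every node is visited in the first tour and sets \textit{added}. Likewise, every node is visited in the second tour under labels $(a,z,y,\cdot)$ and sets \textit{covered}.

Suppose that some token has a smaller mass $(y',z')$. The node at which it rests passes from $(a,z',y',3L_a)$ to $(a,z',y',3L_a+1)$, and from there to attempt $a+1$. This node never holds a label $(a,z,y,\cdot)$, which is a contradiction. Thus all tokens have mass $(y,z)$.

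A home is never marked in the third tour, because a token that visits it rests. By Proposition~\ref{prop_tour}, no token completes the third tour, so every token rests at a home. The tokens rest at distinct nodes and there are $|\mathcal{H}_a|$ of them. Hence every home acquires the label $(a,z,y,3L_a)$ together with a resting token. Moreover, any node that acquires this label does so after all its visits in the first two tours. No node therefore fails the test for this label, and $(a,z,y,3L_a+1)$ is never created. Attempt $a+1$ then cannot start, which is a contradiction.

Since $|\mathcal{H}_n|\leq n$, it follows that $\mathcal{H}_{2n}=\emptyset$. The bound on the variables follows from (O1), from $t\leq 9a^4+1$, and from $c_j,\mu\leq a^3$.
\end{proof}

The next proposition does not require $a\geq n$. It shows that the local tests together certify the result, even for nodes that have not received each other's final labels.

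\begin{prop}\label{prop_safe}
Suppose that all nodes are passive at the end of some step. Then they hold the same label, no label changes afterwards, and (\ref{eq_goal}) holds from that step on.
\end{prop}

\begin{proof}
Let $(a,z,y,3L_a)$ be the largest label, let $\mathcal{Z}$ be the set of nodes that hold it, and let $\alpha$ be the number of nodes that have started attempt $a$. Each of these $\alpha$ nodes has a final label of attempt $a$ and has passed the test, so it holds a resting token of attempt $a$. By (O1) there are only $\alpha$ such tokens. Hence all of them rest, and every offer made in attempt $a$ has been accepted.

A node $v_j\in\mathcal{Z}$ has set \textit{covered}. It was therefore marked with each of its links as pointer, and made an offer with a label $(a,z,y,\cdot)$ on each link. Every out-neighbor of $v_j$ accepted such an offer. Its present label is final and is at most $(a,z,y,3L_a)$, so it belongs to $\mathcal{Z}$. Strong connectivity gives $\mathcal{Z}=\mathcal{V}$.

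All $\alpha$ tokens thus have mass $(y,z)$. Every node has set \textit{added}, so it has contributed to exactly one of them. Hence $\alpha y=S$ and $\alpha z=n$. Finally, no packet in transit has a larger label, and packets with tokens have smaller labels. No label can therefore change.
\end{proof}

A triggering rule for the passive nodes is called \textit{responsive} if a node that receives infinitely many packets transmits infinitely often.

\begin{prop}\label{prop_live}
Under a responsive rule, every admissible execution reaches a step at which all nodes are passive.
\end{prop}

\begin{proof}
By Proposition~\ref{prop_attempts} there are finitely many labels, so all labels are eventually constant. Suppose that some node then remains active. It transmits at every step. By fairness, responsiveness and strong connectivity, every link delivers infinitely many distinct packets. The limiting labels are therefore nondecreasing along every link, so they all equal one label $\lambda$, which is not final.

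If $\lambda$ is moving, a node that created it still offers its token. This offer is eventually delivered and accepted, which creates a larger label. If $\lambda$ is a retry label, the preceding final label was created by a resting token. The node of that token passed directly from the final label to $\lambda$, and so started the next attempt. Both cases contradict the choice of $\lambda$.
\end{proof}

\section{EVENT-TRIGGERED TRANSMISSION STOPPING}\label{sec_stop}

It remains to find responsive rules under which a network of passive nodes falls silent.

\subsection{Packet Drops}

Under L1, every packet also carries an \textit{alarm} $(i,g)$. The alarm reports that some node was active $g$ steps ago, and that this information has traveled $i$ hops. A node stores one alarm and the largest hop count $I$ that it has ever stored. Initially $i=I=0$ and $g=\infty$. At each step, after handling its packets, the node does the following.

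\noindent\textbf{Step 1. Aging:} It increases $g$ by one. If $g>4I^2$, it sets $g=\infty$.

\noindent\textbf{Step 2. Refreshing:} If it is active, it sets $(i,g)=(0,0)$. If it is passive and has just received alarms, it selects one, $(i',g')$, with the smallest $g'$. If $g'+1<g$, it \textit{adopts} $(i,g)=(i'+1,g'+1)$ and updates $I$.

\noindent\textbf{Step 3. Event-triggered condition:} It transmits if and only if $g\leq i^2$.

The \textit{origin} of an alarm held at step $k$ is $k-g$, which is a step at which some node was active. We always have $g\geq i$. At an adoption we have $g\leq(i-1)^2+1$. The node therefore transmits in at least $2i-1$ consecutive steps, beginning with the adoption, unless the alarm is replaced earlier by one of later origin.

\begin{prop}\label{prop_alarm}
Under L1, this rule is responsive, and every hop count is smaller than $2n$.
\end{prop}

\begin{proof}
A node that transmits only finitely often is eventually passive and stops adopting alarms, so its age becomes $\infty$. It would then adopt the next alarm that it receives. Hence it receives only finitely many packets.

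An alarm with hop count $2n$ and origin $s$ would result from successive adoptions with hop counts $1,\dots,2n$, all with origin $s$. Two of the $n+1$ adoptions with hop counts $n,\dots,2n$ occur at the same node. After the first of them, that node has $I\geq n$, so it keeps an alarm of origin at least $s$ through step $s+4n^2$. The second occurs no later than step $s+(2n-1)^2+1$ and requires an origin strictly later than the stored one. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm_drops}
Under L1, Algorithm~\ref{alg} with the alarm rule achieves exact averaging with transmission stopping. Packets and memories have $O(\log(nM))$ bits in every execution. Moreover:
\begin{enumerate}
\item[(i)] If $f$ packets are dropped in total, then $k_0\leq f+O(n^5)$, and there are at most $nf+O(n^6)$ transmissions.
\item[(ii)] If packets are dropped independently, each with probability at most $p<1$, then the expectation of $k_0$ is at most $C_p\,n^5$, where $C_p$ depends only on $p$.
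\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop_safe}--\ref{prop_alarm}, all nodes become permanently passive and (\ref{eq_goal}) holds. A transmitted alarm has age less than $4n^2$, so transmissions cease within $4n^2$ further steps. Finite stored ages are at most $16n^2$. Together with Proposition~\ref{prop_attempts}, this gives the memory bound.

It remains to count the steps at which some node is active. All states below are taken after the packets of the step have been handled. Call a token \textit{live} if its latest offer has not been withdrawn and the label of the intended receiver is at most the label of the offer. Under L1, a token that is not live never becomes live again. If the largest label in the network is moving, then a token that created it is live. Let $a$ be the largest attempt that has been started. We distinguish three types of steps.
\begin{enumerate}
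\item[A.] Some node has a label of an earlier attempt.
\item[B.] All labels belong to attempt $a$, and some token is live.
\item[C.] All labels belong to attempt $a$, and no token is live.
\end{enumerate}

\textit{Type B.} Once all labels belong to attempt $a$, no further token of this attempt is created. A token that is live at the last step of type B for attempt $a$ is therefore live at all of them. At each such step it is sent. Unless the packet is dropped, the token then makes its next visit or ceases to be live. It makes at most $3L_a$ offers. The number of steps of type B thus exceeds the number of drops during these steps by at most $\sum_{a<2n}3L_a=O(n^5)$.

\textit{Types A and C.} For type A, let $\mathcal{Z}$ be the set of nodes with a label of attempt $a$. For type C, let $\mathcal{Z}$ be the set of nodes with the largest label, which is then a final or a retry label. In both cases $\mathcal{Z}\neq\mathcal{V}$. For type C this holds because some node is active, and because a retry label cannot be held by all nodes, as shown in the proof of Proposition~\ref{prop_live}.

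Let $\mathcal{A}$ be the set of active nodes. Divide the steps of these two types into maximal intervals in which the type, $a$, $\mathcal{Z}$, $\mathcal{A}$ and, for type C, the largest label are all constant. By (O1) and Proposition~\ref{prop_attempts}, there are at most $2n^2$ final labels and at most $2n^2$ retry labels. Each node becomes passive at most once per final label, so $\mathcal{A}$ changes $O(n^3)$ times. For a fixed attempt or a fixed largest label, $\mathcal{Z}$ only grows. Within an attempt, the types occur in the order A, B, C. There are thus $O(n^3)$ intervals.

Consider an interval that begins at step $s$. Choose a link that leaves $\mathcal{Z}$, and a shortest path $u_0,\dots,u_\ell$ from $\mathcal{A}$ to its tail. Let $u_{\ell+1}\notin\mathcal{Z}$ be its head, and note that $\ell<n$. If a packet sent on this link during the interval arrives, the interval ends. During the interval, an alarm of origin at least $s$ that is held by $u_i$ comes from a node of $\mathcal{A}$, so
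\begin{equation}\label{eq_dist}
\text{its hop count and its age are both at least } i.
\end{equation}

Let $s'\geq s$ be such that step $s'+n$ still lies in the interval. Suppose that, for each $i=0,\dots,\ell$, no packet sent from $u_i$ to $u_{i+1}$ at step $s'+i$ is dropped. We claim that $u_i$ transmits an alarm of origin $s'$ at step $s'+i$. This is true for the active node $u_0$. For $i\geq1$, the node $u_i$ receives such an alarm at step $s'+i$ by induction. By (\ref{eq_dist}), any alarm that it stored at the previous step has an earlier origin, and no alarm of later origin can have reached it. It therefore adopts origin $s'$ and transmits, which proves the claim.

The claim implies that $u_{\ell+1}$ receives a packet from $\mathcal{Z}$ by step $s'+n$, which is impossible within the interval. Thus each such $s'$ accounts for a drop, and distinct values of $s'$ account for distinct drops. The length of the interval exceeds the number of drops during it by at most $n$. Summing over the intervals and adding the steps of type B proves (i).

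For (ii), the time for which a token of attempt $a$ is live is dominated by a sum of $3L_a$ independent geometric variables with success probability $1-p$. By a Chernoff bound and a union bound over at most $n$ tokens, attempt $a$ has $O((L_a+\log n)/(1-p))$ steps of type B in expectation.

Now let $s$ be any step of type A or C, and choose $u_0,\dots,u_{\ell+1}$ as above. While the interval lasts, (\ref{eq_dist}) holds for this $s$. Hence, for $1\leq i\leq\ell$, from the first step at which $u_i$ holds an alarm of origin at least $s$, it transmits such alarms in $2i-1$ consecutive steps. We may generate the drops of these packets on the link to $u_{i+1}$ from a separate sequence of independent trials for each $i$. With probability at least
$$
\gamma_p=(1-p)\prod_{i\geq1}\bigl(1-p^{2i-1}\bigr)>0,
$$
the packet from $u_0$ to $u_1$ at step $s$ arrives and each of these sequences contains a delivery. In that case the interval ends within $1+\ell^2\leq n^2$ steps. Each of the $O(n^3)$ intervals therefore has conditional expected length at most $n^2/\gamma_p$, which proves (ii).
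\end{proof}

\subsection{Delays and Duplication}

Under L2 and L3, a node cannot determine the age of a packet. We use two other rules.

\noindent\textbf{Counting rule (L2):} A passive node counts the packets that it receives, up to $\mathcal{D}_j^++1$. When the count reaches this value, it transmits and resets the count.

\noindent\textbf{Clock rule (L3):} Each node keeps an integer $\beta_j$, initially zero, and includes it in its packets, in the manner of a logical clock \cite{Lamport}. It replaces $\beta_j$ by any larger value that it receives. An active node also increases $\beta_j$ by one at every step. A passive node transmits exactly when $\beta_j$ has increased.

\begin{theorem}\label{thm_delays}
Algorithm~\ref{alg} achieves exact averaging with transmission stopping
\begin{enumerate}
\item[(i)] under L2 with the counting rule, using packets and memories of $O(\log(nM))$ bits;
\item[(ii)] under L3 with the clock rule, using $O(\log(nM)+\log(k+2))$ bits at step $k$.
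\end{enumerate}
\end{theorem}

\begin{proof}
The counting rule is responsive, so all nodes become permanently passive and (\ref{eq_goal}) holds. From then on, consider the number of packets in transit plus the sum of all counts. This quantity is finite and nonnegative. Arrivals and drops do not increase it, and every transmission decreases it. This proves (i).

For (ii), suppose that some node remains active forever, so that its clock tends to infinity. A node whose clock tends to infinity transmits infinitely often, and by fairness the clocks of its out-neighbors also tend to infinity. Hence every link delivers infinitely many distinct packets. This is the only consequence of responsiveness used in Proposition~\ref{prop_live}, so all nodes become permanently passive and (\ref{eq_goal}) holds. The largest clock value is then fixed, and each clock can increase only finitely often. Finally, $\beta_j\leq k+1$ at step $k$.
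\end{proof}

\begin{remark}
The rule under which every node always transmits is responsive. Thus, even under L3, $O(\log(nM))$ bits suffice to obtain the exact average in finite time. The clock is needed only for stopping.
\end{remark}

\section{FUNDAMENTAL LIMITATIONS}\label{sec_limits}

The results of this section apply to all deterministic anonymous algorithms. The first shows that the nodes must be able to address their links separately. It is related to the impossibility result of \cite{HT} for broadcasts with unknown out-degree, but here the nodes may know the entire digraph.

\begin{prop}
Suppose that every transmission must place the same packet on all outgoing links. Then, under L1, no algorithm makes the outputs converge to $q$ in every admissible execution, even on the complete digraph with five nodes.
\end{prop}

\begin{proof}
Compare the initial values $(0,0,0,1,1)$ and $(0,0,1,1,1)$. Whenever the nodes with a given initial value transmit, let every node receive exactly one of their packets, and choose its sender in rotation. Let packets from nodes with value $0$ be handled first. By induction, the state of a node depends only on the step and on its own initial value, and is the same in both executions. The rotation makes every link fair. The two averages differ.
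\end{proof}

Next we show that the unbounded counter in Theorem~\ref{thm_delays}(ii) cannot be avoided. An algorithm has \textit{bounded memory} if, for each network and each choice of initial values, only finitely many node states occur over all admissible executions. We regard the packets that a node sends as part of its state. Limitations of a similar flavor are known for sending an unbounded sequence between two nodes \cite{Afek94}.

\begin{prop}
Under L3, no algorithm with bounded memory achieves exact averaging with transmission stopping, even on directed rings with values in $\{0,1\}$.
\end{prop}

\begin{proof}
Suppose that such an algorithm exists, and fix $b\in\{0,1\}$. On the ring of two nodes with value $b$, we construct an execution in which both nodes behave identically and receive at most one packet per step. Any packet that has been sent may be delivered again, and every finite execution of this kind extends to an admissible one.

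The construction has stages $r=0,1,\dots$, with sets of packets $\mathcal{P}_r$, where $\mathcal{P}_0=\emptyset$. In stage $r$, a node receives at each step either nothing or a packet of $\mathcal{P}_r$. With these inputs, finitely many states are reachable. Drive the nodes into a closed, strongly connected class of these states, and then follow a closed walk that uses every transition of the class. Let $\mathcal{P}_{r+1}$ be the set of packets sent during this walk. In stage $r+1$ we deliver copies of these packets.

Suppose that $\mathcal{P}_r\neq\emptyset$ for all $r\geq1$. In the resulting infinite execution, infinitely many packets arrive on both links, each finitely often. The execution is admissible and its transmissions never cease, which is a contradiction. Hence $\mathcal{P}_{R+1}=\emptyset$ for some smallest $R\geq0$.

Now form a path $x_0\to\dots\to x_R$ of nodes with value $b$. Let $x_r$ copy the above execution through stage $r$, and then repeat the closed walk of stage $r$ forever. Node $x_0$ needs no packets. For $r\geq1$, the packets that $x_r$ needs through stage $r$ are sent by $x_{r-1}$ at the same steps as in the original execution. Afterwards $x_{r-1}$ sends every packet of $\mathcal{P}_r$ periodically, and we deliver a copy of the most recent one with the required content. Thus all links of the path are fair and comply with L3, and $x_R$ transmits only finitely often.

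Join two such paths into a ring, and drop all packets of their last nodes. This execution is admissible. Take $b=0$ for the first path, and either $b=0$ or $b=1$ for the second. The first node of the first path behaves identically in both rings, but the averages differ.
\end{proof}

Finally, we consider the cost of a drop. By Theorem~\ref{thm_drops}(i), each drop costs at most one step and $n$ transmissions. The first figure is optimal. The second is optimal up to a constant factor among algorithms that lose a bounded number of steps per drop.

\begin{prop}
Suppose that, under L1, an algorithm gives correct outputs from step $cf+T(n)$ on, on every directed ring of $n$ nodes with values in $\{0,1\}$ and at most $f$ drops. Here $c$ is a constant and $T$ is nondecreasing. Then $c\geq1$. Moreover, for all $n\geq2$ and $f\geq1$, some execution on a ring of $n$ nodes with at most $f$ drops has at least $(n-1)(f-T(2n))/(2c)$ transmissions.
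\end{prop}

\begin{proof}
Blocking one link during steps $0,\dots,f-1$ requires at most $f$ drops. At step $f$, the output of its head does not depend on the value of its tail. Hence $f<cf+T(n)$ for all $f$, and so $c\geq1$.

Consider a path of nodes with value $b$ whose first node receives nothing and whose links are reliable. Let $N_i^b$ be the number of transmissions of its $i$th node during steps $0,\dots,f-1$. For $2\leq i\leq n$, compare a ring of $i$ zeros with a ring of $i$ zeros followed by $i$ ones. In both rings, block the link that leaves the last node of each group during these steps. The first zero has the same output at step $f$ in both rings, so
$$
f<c\,(N_i^0+N_i^1)+T(2n).
$$
Summing over $i$, we find a value $b$ for which $\sum_{i=2}^n N_i^b\geq(n-1)(f-T(2n))/(2c)$. All these transmissions occur on a ring of $n$ nodes with value $b$ in which one link is blocked during steps $0,\dots,f-1$.
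\end{proof}

\section{CONCLUSIONS}

On static, strongly connected digraphs with fair links, mass summation can be made robust to undetected packet drops and arbitrary delays. Nodes that can address their outgoing links obtain the exact average and fall silent, using logarithmic memory and no identifiers, feedback channels, randomization or global knowledge. Among the link faults considered here, only duplication forces the memory to grow.

Two quantitative questions remain open. The first is how far the term $n^5$ in Theorem~\ref{thm_drops} can be reduced. The second is whether bounded memory is compatible with stopping in polynomial time when delays and outages are bounded but the bound is unknown.

\end{document}
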